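# A SHORT PROOF OF THE LIPSCHITZIAN STABILITY OF ε-APPROXIMATE SOLUTIONS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attouch and Wets showed that bounded sets of ε-approximate solutions of convex problems on a normed space are Lipschitzian with respect to the epigraphical distance. We derive this, with the best possible constant, from one convexity inequality for the infimum of a function over a ball of variable radius. The epigraphs must be compared up to the level inf + ε. The radius used in 1987 ensures this when ε ≤ 1, and we show that it can be too small when ε > 1.

## 1. INTRODUCTION

Our purpose is to simplify the proof of the basic estimate for the dependence of the set

$$\varepsilon\text{-argmin}\,F=\{x\in X;\ F(x)\le \inf F+\varepsilon\}$$

on a convex function $F$ defined on a normed space $X$. Let $F$ and $G$ be convex with finite infima, and let their ε-approximate solutions lie in the ball of radius $\rho_0$ about the origin. Let $d$ be the distance between their epigraphs, measured on a large enough ball. Attouch and Wets [1, Theorem 3.2] proved that $|\inf F-\inf G|\le d$ and

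$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)\le d\left[1+\frac{4\rho_0+2d}{\varepsilon+2d}\right]. \tag{1.1}$$

The journal account of this work is [2]; our references to statements are to [1].

Given $x\in\varepsilon\text{-argmin}\,F$, one has to find an ε-approximate solution for $G$ close to $x$. Let us compare two ways of doing so.

(a) *Varying the level.* In [1], one first moves from $x$ to a point $y$ that is nearly $(\varepsilon+2d)$-optimal for $G$, and bounds $\|y\|$. A separate lemma [1, Lemma 3.3], akin to Robinson's error bound [4], estimates the distance from $y$ to a lower level set of $G$. The two displacements are then added. The finite-dimensional treatment of Rockafellar and Wets [6, Proposition 7.68 and Theorem 7.69] follows this plan. So does the shortest rendering known to us, Royset's estimate for level sets [7, Proposition 3.8], which invokes [6, Proposition 7.68] for the middle step.

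(b) *Varying the radius.* Here we stay at $x$ and consider the function of one real variable

$$m(s)=\inf\{G(y);\ \|y-x\|\le s\},\qquad s\ge 0. \tag{1.2}$$

This function is convex. For $r>d$, the closeness of the epigraphs gives $m(r)<\inf G+\varepsilon+2r$, and the boundedness assumption gives $m(2\rho_0)=\inf G$. The chord joining these two points of the graph of $m$ shows at which radius $m$ is below $\inf G+\varepsilon$, and that radius is the required estimate.

Approach (b) needs no error bound for level sets, no estimate on an intermediate point, and no addition of displacements. The only limit taken in the distance estimate is $r\downarrow d$. It also replaces the right-hand side of (1.1) by the smaller quantity

$$d\,\frac{\varepsilon+4\rho_0}{\varepsilon+2d}, \tag{1.3}$$

which cannot be improved for $d<2\rho_0$.

The ingredients are classical. The convexity of $m$ is an instance of the convexity of optimal value functions [5, Section 29], and we prove it in one line. Behind it lies the same convex combination with a near-minimizer as in [1] and [4]. The bound on $m(r)$ is a form of Kenmochi's condition [3], see [1, Theorem 4.1] and [7, Proposition 4.1], and we compare the infima as in [1]. Our contribution is the observation that, once the radius is taken as the variable, these facts give the theorem directly and in its sharp form.

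Section 2 illustrates the method on projections, the model case of [1]. Section 3, which can be read on its own, proves the main theorem and its version for unbounded solution sets. Section 4 shows that (1.3) is attained. No proof relies on an outside result.

## 2. A MODEL CASE: ε-PROJECTIONS ON A CONVEX SET

Throughout, $X$ is a normed linear space, $B(x,s)$ is the closed ball with center $x$ and radius $s$, and $B(s)=B(0,s)$. For sets $C$ and $D$ we write

$$e(C,D)=\sup_{x\in C}\operatorname{dist}(x,D),\qquad \operatorname{haus}(C,D)=\max\{e(C,D),\,e(D,C)\},$$

with $e(\emptyset,D)=0$. For $x_0\in X$ and $\varepsilon>0$, let

$$\varepsilon\text{-prj}(x_0,C)=\{x\in C;\ \|x-x_0\|\le \operatorname{dist}(x_0,C)+\varepsilon\}.$$

**THEOREM 2.1** *Let $C,D\subset X$ be nonempty convex sets with $h=\operatorname{haus}(C,D)<+\infty$. Let $x_0\in X$, $\varepsilon>0$ and $a=\operatorname{dist}(x_0,C)+\operatorname{dist}(x_0,D)$. Then*

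$$\operatorname{haus}\big(\varepsilon\text{-prj}(x_0,C),\ \varepsilon\text{-prj}(x_0,D)\big)\le h\,\frac{3\varepsilon+2a}{\varepsilon+2h}. \tag{2.1}$$

PROOF Fix $x\in\varepsilon\text{-prj}(x_0,C)$, $r>h$ and $L>a+\varepsilon$, and set

$$m(s)=\inf\{\|y-x_0\|;\ y\in D\cap B(x,s)\}.$$

This function is convex because $D$ and the norm are convex. Some point of $D$ is at distance less than $r$ from $x$, so

$$m(r)<\|x-x_0\|+r\le \operatorname{dist}(x_0,C)+\varepsilon+r\le \operatorname{dist}(x_0,D)+\varepsilon+2r .$$

The ball $B(x,L)$ contains a ball about $x_0$ of radius greater than $\operatorname{dist}(x_0,D)$, so $m(L)=\operatorname{dist}(x_0,D)$. By convexity,

$$m\left(\frac{\varepsilon r+2rL}{\varepsilon+2r}\right)\le\frac{\varepsilon\, m(r)+2r\,m(L)}{\varepsilon+2r}<\operatorname{dist}(x_0,D)+\varepsilon .$$

Thus $x$ is within $r(\varepsilon+2L)/(\varepsilon+2r)$ of $\varepsilon\text{-prj}(x_0,D)$. Let $r\downarrow h$ and $L\downarrow a+\varepsilon$, then interchange $C$ and $D$. □

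The resulting Lipschitz constant is $3+2a/\varepsilon$, in place of the constant $3+4a/\varepsilon$ of [1, Theorem 2.1].

## 3. ε-APPROXIMATE SOLUTIONS OF CONVEX MINIMIZATION PROBLEMS

We give $X\times\mathbf R$ the norm $\max\{\|x\|,|\alpha|\}$ and recall the distance introduced in [1].

**DEFINITION 3.1** *For $R>0$ and $F,G:X\to\mathbf R\cup\{+\infty\}$, let*

$$(\operatorname{epi}F)_R=\{(x,\alpha);\ F(x)\le\alpha,\ \|x\|\le R,\ |\alpha|\le R\},$$

$$d_R(F,G)=\max\big\{e((\operatorname{epi}F)_R,\operatorname{epi}G),\ e((\operatorname{epi}G)_R,\operatorname{epi}F)\big\}.$$

This quantity is finite when both epigraphs are nonempty.

**THEOREM 3.2** *Let $F,G:X\to\mathbf R\cup\{+\infty\}$ be convex functions with finite infima, and let $\rho_0>0$ be such that*

$$\inf_{B(\rho_0)}F=\inf F,\qquad \inf_{B(\rho_0)}G=\inf G. \tag{3.1}$$

*Let $\varepsilon>0$, let $R\ge\rho_0$ satisfy*

$$-R\le\inf F\le R-\varepsilon,\qquad -R\le\inf G\le R-\varepsilon, \tag{3.2}$$

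*and put $d=d_R(F,G)$.*

(i) *We have $|\inf F-\inf G|\le d$.*

(ii) *If $\varepsilon\text{-argmin}\,F$ and $\varepsilon\text{-argmin}\,G$ are contained in $B(\rho_0)$, then*

$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)\le d\,\frac{\varepsilon+4\rho_0}{\varepsilon+2d}\le\left(1+\frac{4\rho_0}{\varepsilon}\right)d. \tag{3.3}$$

PROOF Fix $r>d$. For $x\in B(\rho_0)\cap\varepsilon\text{-argmin}\,F$, put $m(s)=\inf_{B(x,s)}G$. The function $m$ is convex, since $G$ is convex and

$$(1-t)B(x,s)+tB(x,s')\subset B(x,(1-t)s+ts')\qquad (0<t<1).$$

By (3.2), the point $(x,F(x))$ belongs to $(\operatorname{epi}F)_R$. It is therefore at distance less than $r$ from a point of $\operatorname{epi}G$, which gives

$$m(r)<F(x)+r. \tag{3.4}$$

i) We have $\inf G\le m(r)<F(x)+r$, and by (3.1) we can take $F(x)$ arbitrarily close to $\inf F$. Hence $\inf G\le\inf F+r$. Let $r\downarrow d$ and interchange $F$ and $G$.

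ii) By (3.4) and (i), $m(r)<\inf G+\varepsilon+2r$. Since $B(x,2\rho_0)\supset B(\rho_0)$, we also have $m(2\rho_0)=\inf G$. By convexity,

$$m\left(\frac{\varepsilon\cdot r+2r\cdot 2\rho_0}{\varepsilon+2r}\right)\le\frac{\varepsilon\, m(r)+2r\,m(2\rho_0)}{\varepsilon+2r}<\inf G+\varepsilon .$$

So the ball about $x$ of radius $r(\varepsilon+4\rho_0)/(\varepsilon+2r)$ meets $\varepsilon\text{-argmin}\,G$. This holds for every $x\in\varepsilon\text{-argmin}\,F$. Let $r\downarrow d$ and interchange $F$ and $G$. □

**REMARK 3.3** a) *Comparison with* [1, Theorem 3.2]. Condition (3.1) restates the hypothesis of [1] that $\eta\text{-argmin}\,F$ and $\eta\text{-argmin}\,G$ meet $B(\rho_0)$ for every $\eta>0$. As there, we assume neither completeness, nor lower semicontinuity, nor existence of minimizers. The radius used in [1] is

$$\rho_1=\max\{\rho_0,\ |\inf F|+1,\ |\inf G|+1\},$$

and $R=\rho_1$ satisfies (3.2) whenever $\varepsilon\le1$. Taking $\varepsilon=1$ in (i) gives the first assertion of that theorem. For $\varepsilon\le 1$, (ii) gives the second, because the right-hand side of (1.1) equals $d(\varepsilon+4\rho_0+4d)/(\varepsilon+2d)$. For $\varepsilon>1$, it gives (1.1) with $1$ replaced by $\varepsilon$ in the definition of $\rho_1$.

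b) *For $\varepsilon>1$ the radius $\rho_1$ has to be changed.* The restriction $\varepsilon\le 1$ is not stated in [1, Theorem 3.2], but without it (1.1) is false for $d=d_{\rho_1}(F,G)$. On $X=\mathbf R$, let $F(x)=2|x|$ on $[-1,1]$ and $G(x)=2|x|$ on $[-\frac12,\frac12]$, both being $+\infty$ elsewhere. Take $\rho_0=1$, so that $\rho_1=1$ and all approximate solutions lie in $B(\rho_0)$. The epigraphs coincide up to height $1$, hence $d_{\rho_1}(F,G)=0$. Yet for every $\varepsilon>1$,

$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)=\min\{1,\varepsilon/2\}-\tfrac12>0 .$$

c) *Unbounded solution sets.* Drop the inclusion assumed in (ii), and let $\rho_0\le\rho\le R$. For $x\in B(\rho)\cap\varepsilon\text{-argmin}\,F$, inequality (3.4) still holds and $m(\rho+\rho_0)=\inf G$. The same proof therefore gives

$$e\big(B(\rho)\cap\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G\big)\le d\,\frac{\varepsilon+2\rho+2\rho_0}{\varepsilon+2d}\le\left(1+\frac{4\rho}{\varepsilon}\right)d,$$

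an estimate of the type found in [6, Theorem 7.69]. □

To truncate both solution sets, as in [1, Theorem 3.10], it is enough to give $m$ a second variable.

**THEOREM 3.4** *Let $F,G,\rho_0,\varepsilon,R$ and $d$ be as in Theorem 3.2, without the inclusion assumed in* (ii). *Let $\rho_0<\rho\le R$ and $\kappa=\max\{2/\varepsilon,\ 1/(\rho-\rho_0)\}$. Then*

$$\operatorname{haus}\big(B(\rho)\cap\varepsilon\text{-argmin}\,F,\ B(\rho)\cap\varepsilon\text{-argmin}\,G\big)\le d\,\frac{1+\kappa(\rho+\rho_0)}{1+\kappa d}. \tag{3.5}$$

PROOF Fix $r>d$ and $x\in B(\rho)\cap\varepsilon\text{-argmin}\,F$. The function

$$m(s,\sigma)=\inf\{G(y);\ \|y-x\|\le s,\ \|y\|\le\sigma\}$$

is jointly convex, for the same reason as before. Since $B(x,r)\subset B(\rho+r)$, the argument for (3.4) and Theorem 3.2(i) give the first relation below. Since $B(\rho_0)\subset B(x,\rho+\rho_0)$, (3.1) gives the second:

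$$m(r,\rho+r)<\inf G+\varepsilon+2r,\qquad m(\rho+\rho_0,\rho_0)=\inf G .$$

Average these with the weights $1/(1+\kappa r)$ and $\kappa r/(1+\kappa r)$:

$$m\left(r\,\frac{1+\kappa(\rho+\rho_0)}{1+\kappa r},\ \frac{\rho+r+\kappa r\rho_0}{1+\kappa r}\right)<\inf G+\frac{\varepsilon+2r}{1+\kappa r}.$$

The right-hand side is at most $\inf G+\varepsilon$ because $\kappa\varepsilon\ge2$. The second argument of $m$ is at most $\rho$ because $\kappa(\rho-\rho_0)\ge1$. Hence the first argument bounds the distance from $x$ to $B(\rho)\cap\varepsilon\text{-argmin}\,G$. Let $r\downarrow d$ and interchange $F$ and $G$. □

In our notation, the bound of [1, Theorem 3.10] is $d\,[1+\kappa(2\rho+d)/(1+\kappa d)]$, which is at least as large as (3.5). The radius used there is $\max\{\rho,|\inf F|+1,|\inf G|+1\}$. It satisfies (3.2) for $\varepsilon\le1$. For $\varepsilon>1$ it needs the same correction as $\rho_1$, as the example of Remark 3.3(b) shows with $\rho_0=\frac12$ and $\rho=1$.

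## 4. OPTIMALITY OF THE ESTIMATE

The convexity inequality used in Theorem 3.2 loses nothing when $G$ is affine on a segment. This suggests the extremal pair.

**PROPOSITION 4.1** *Let $\varepsilon>0$, $\rho_0>0$ and $0<\delta<2\rho_0$. There are lower semicontinuous convex functions $F,G$ on $\mathbf R$ such that, for every $R\ge\max\{\rho_0,\varepsilon+\delta\}$, the assumptions of Theorem 3.2*(ii) *hold, $d_R(F,G)=\delta$, and*

$$\operatorname{haus}(\varepsilon\text{-argmin}\,F,\ \varepsilon\text{-argmin}\,G)=\delta\,\frac{\varepsilon+4\rho_0}{\varepsilon+2\delta}.$$

PROOF Let the graph of $F$ be the segment from $(-\rho_0,\delta)$ to $(\rho_0,\varepsilon+\delta)$. Let the graph of $G$ be the segment from $(-\rho_0,0)$ to $(\rho_0-\delta,\varepsilon+2\delta)$. Both functions are $+\infty$ elsewhere. Then $\inf F=\delta$ and $\inf G=0$, and the assumptions hold.

Corresponding endpoints of the two segments are at distance $\delta$. The segments, and therefore the epigraphs, are thus within Hausdorff distance $\delta$ of each other, so $d_R(F,G)\le\delta$. Theorem 3.2(i) gives the reverse inequality. Finally,

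$$\varepsilon\text{-argmin}\,F=[-\rho_0,\rho_0],\qquad \varepsilon\text{-argmin}\,G=\left[-\rho_0,\ -\rho_0+\frac{\varepsilon(2\rho_0-\delta)}{\varepsilon+2\delta}\right],$$

and the right endpoints differ by $\delta(\varepsilon+4\rho_0)/(\varepsilon+2\delta)$. □

**REMARK 4.2** Letting $\delta\downarrow0$ shows that the Lipschitz constant $1+4\rho_0/\varepsilon$ in (3.3) cannot be lowered. In the remaining range $d\ge2\rho_0$, the quantity (1.3) is at least the diameter $2\rho_0$ of $B(\rho_0)$, and the estimate holds trivially. □

## BIBLIOGRAPHY

[1] Attouch, H. and R. J.-B. Wets: Lipschitzian stability of ε-approximate solutions in convex optimization. Working Paper WP-87-25, IIASA, Laxenburg, 1987.

[2] Attouch, H. and R. J.-B. Wets: Quantitative stability of variational systems: III. ε-approximate solutions. *Math. Programming* 61 (1993), 197–214.

[3] Kenmochi, N.: The semi-discretization method and time dependent parabolic variational inequalities. *Proc. Japan Acad.* 50 (1974), 714–717.

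[4] Robinson, S. M.: An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13 (1975), 271–273.

[5] Rockafellar, R. T.: *Convex Analysis.* Princeton University Press, Princeton, 1970.

[6] Rockafellar, R. T. and R. J.-B. Wets: *Variational Analysis.* Springer, Berlin, 1998; third printing, 2009.

[7] Royset, J. O.: Stability and error analysis for optimization and generalized equations. *SIAM J. Optim.* 30 (2020), 752–780; arXiv:1903.08754.
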